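# A Faster First-Order Potential Reduction Algorithm for Smooth Convex Minimization on the Simplex

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a deterministic algorithm for minimizing, on the simplex in $R^n$, a convex function whose gradient has a known Euclidean Lipschitz constant $\gamma$. Let $K=\gamma/\epsilon\ge2$, $k\ge2$ and $N=k+\sqrt{K/k}$. The algorithm finds a primal-dual pair with duality gap at most $\epsilon$ using $O(N)$ function values and gradients, and $O(nN+k^3\ln^4k)$ further operations in exact real arithmetic. In particular $O(K^{1/3})$ gradients suffice, with $O(nK^{1/3}+K\ln^4K)$ operations. Alternatively, for any $N\ge2$, a budget of $O(N)$ gradients and $O(nN)$ operations gives a gap of at most $\gamma N^{-3}+\gamma n^{-1/3}N^{-7/3}\ln^{4/3}N$. We apply the result to homogeneous linear feasibility.

## 1 Smooth Convex Minimization on the Simplex

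The problem studied in this note is

$$\begin{array}{ll}\text{Minimize}&f(x)\\ \text{Subject to}&x\in\mathcal X=\{x\in R^n:\ e^Tx=1,\ x\ge0\},\end{array}\tag{1}$$

with $e=(1,\dots,1)^T$. The function $f$ is convex and differentiable, and for a known $\gamma>0$,

$$\|\nabla f(x)-\nabla f(x')\|\le\gamma\|x-x'\|\qquad(x,x'\in\mathcal X).\tag{2}$$

Unmarked norms are Euclidean. If $x\in\mathcal X$ and $s=\nabla f(x)-\lambda e\ge0$, then $(x,\lambda)$ is feasible for the Wolfe dual of (1), and every $u\in\mathcal X$ satisfies

$$f(u)\ge f(x)+s^T(u-x)\ge f(x)-x^Ts.$$

We call $(x,\lambda)$ an *$\epsilon$-pair* if its duality gap $x^Ts$ is at most $\epsilon$, and we write $K=\gamma/\epsilon$.

An *iteration* evaluates at most one gradient and one value of $f$, at points of $\mathcal X$. All other work is counted in *operations*: exact real arithmetic, comparisons and square roots. Constants in $O(\cdot)$ are absolute, and $\tilde O(\cdot)$ also hides logarithms.

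Ye [18, Theorem 6] proved that a first-order primal-dual potential reduction method brings the average gap (the gap divided by $n$) from $\mu^0$ to $\epsilon$ in $O(\gamma\sqrt n\ln(\mu^0/\epsilon)/\epsilon)$ iterations, each of $O(n)$ operations. His assumptions on $f$ imply (2). Nesterov's method [13] has the same cost per iteration and reaches objective error $\epsilon$ in $O(K^{1/2})$ iterations.

In high dimension, the lower bound of Guzmán and Nemirovski [7] has exponent $1/3$. Ouyang [17] attained it for quadratics. Martínez-Rubio, Bullins, Guzmán and Molina [12] and Loginov et al. [11] attained it for general $f$, up to logarithms. These last two methods are the closest to our work. Their polynomial-time versions are randomized and solve auxiliary convex programs over the accumulated cuts, and [11] leaves open whether its method can be made competitive in running time.

Our contribution is a bound on the running time, for a method that also returns a dual solution. Theorem 9 shows that, for any $K,k\ge2$, an $\epsilon$-pair can be found in

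$$O(N)\ \text{ iterations and }\ O(nN+k^3\ln^4k)\ \text{ operations},\qquad N=k+\sqrt{K/k}.$$

The table compares two choices of $k$ with earlier bounds. The first row and the last two are for duality gap $\epsilon$, and the others are for objective error $\epsilon$.

| Method | Iterations | Operations |
|---|---|---|
| Ye [18] | $\tilde O(n^{3/2}K)$ | $\tilde O(n^{5/2}K)$ |
| Accelerated gradient [13] | $O(K^{1/2})$ | $O(nK^{1/2})$ |
| Cutting planes [8, 16] | $\tilde O(n)$ | $\tilde O(n^3)$ |
| Level methods [11, 12] | $\tilde O(K^{1/3})$ | polynomial, randomized |
| This note, fewest iterations | $O(K^{1/3})$ | $O(nK^{1/3}+K\ln^4K)$ |
| This note, fewest operations | $O(K^{1/3})+\tilde O(n^{-1/7}K^{3/7})$ | $O(nK^{1/3})+\tilde O(n^{6/7}K^{3/7})$ |

The last row improves on the accelerated gradient method by a power of $K$ in both columns, for every $n$. Cutting planes remain faster once $K$ exceeds roughly $n^5$. Our bounds concern total work, and their constants are large. Unlike [18], the method stores $O(k)$ vectors of length $n$ and updates the inverse of a matrix of order $O(k)$. Its potential function is quadratic, and its iterates need not be interior.

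## 2 Potential Reduction with Growing Rows and Columns

We begin with a procedure that keeps nonnegative multipliers $y$ for the rows of a growing matrix $M$. Once a column $M_c$ has been appended, $M_c^Ty$ stays nearly constant. The row step below resembles the dual active-set step of Goldfarb and Idnani [6]. Counting rows by a determinant follows Atkinson and Vaidya [2]. For other cutting plane methods with quadratic work per step, see [8, 16].

### 2.1 The Potential Function

Initially $M$ has no rows and no columns. Each column $c$ has a variable $\zeta_c$ and a weight $\omega_c\ge1$, and $\Omega=\mathrm{diag}(\omega_c)$. Each row $a_j^T$ has a multiplier $y_j\ge0$ and three constants $b_j,\sigma_j,\pi_j$. There is a set $\mathcal I$ of *active* rows, and a row that has left $\mathcal I$ has $y_j=0$. Vectors indexed by rows are padded with zeros when we compare them at different times.

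With $\rho_j=y_j/\sigma_j$, the potential function is

$$\phi=b^Ty+\frac12\zeta^T\Omega^{-1}\zeta+\sum_j\Big(\frac12\rho_j^2-(1+\pi_j)\rho_j\Big).\tag{3}$$

We measure the size of $M$ by

$$\psi(M)=\sum_c\log_2(1+\|M_c\|^2).$$

### 2.2 Row and Column Steps for Potential Reduction

A *column step* appends an arbitrary column and sets $\zeta_c=0$, $\omega_c=1$. It does not change $\phi$.

The $t$-th *row step* appends an arbitrary row $a_t^T$ and sets $b_t=a_t^T\zeta$, $y_t=0$. Let $v$ attain

$$q=\min_{v\in R^{\mathcal I}}\ \sum_{j\in\mathcal I}\frac{v_j^2}{\sigma_j^2}+\Big\|\Omega^{1/2}\Big(a_t+\sum_{j\in\mathcal I}v_ja_j\Big)\Big\|^2.\tag{4}$$

We raise $y_t$ continuously. Writing a dot for the derivative with respect to $y_t$, we move the other variables by

$$\dot y_j=v_j\quad(j\in\mathcal I),\qquad\dot\zeta=-\Omega M^T\dot y.$$

When an active multiplier reaches zero, its row leaves $\mathcal I$ permanently, and $q,v$ are recomputed. The motion stops at the first moment when, after any such removals,

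$$y_t^2\max\{1,q\}\ge1.$$

We then set $\sigma_t=y_t$ and $\pi_t=\sigma_t(b_t-a_t^T\zeta)$, and add $t$ to $\mathcal I$.

The row step ends by multiplying $\omega_c$ by $4$ for every column with $\zeta_c^2>16\omega_c$. Each such multiplication is a *relaxation*, and $\tau$ denotes the number of relaxations so far.

The optimality conditions of (4) give

$$\dot y_j=\sigma_j^2a_j^T\dot\zeta\quad(j\in\mathcal I),\qquad q=-a_t^T\dot\zeta.\tag{5}$$

**Lemma 1.** *Each row step has $0<\sigma_t\le1$ and $0\le\pi_t\le1$, and it moves $y$ by at most $\sqrt2$. For each column $c$, the values of $M_c^Ty$ at any two moments after its column step differ by at most $20$.*

*Proof.* The stopping rule and $q\le a_t^T\Omega a_t$ give $0<\sigma_t\le1$. Removing rows from $\mathcal I$ cannot decrease $q$, and the stopping test fails whenever $y_t<\sigma_t$. Hence

$$q\le\sigma_t^{-2}\qquad\text{for }0\le y_t<\sigma_t.$$

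By (5), $b_t-a_t^T\zeta$ is nondecreasing, starts at $0$, and ends at a value at most $1/\sigma_t$. So $0\le\pi_t\le1$.

Since $\sigma_j\le1$, formula (4) bounds both $\|v\|$ and $\|\Omega^{-1/2}\dot\zeta\|$ by $1/\sigma_t$. The motion therefore changes the vector of old multipliers by at most $1$, and $\Omega^{-1/2}\zeta$ by at most $1$. As $y_t\le1$, it moves $y$ by at most $\sqrt2$.

By induction, $|\zeta_c|\le4\sqrt{\omega_c}$ between steps and $|\zeta_c|\le5\sqrt{\omega_c}$ at all times. While $\omega_c=4^h$, the quantity $M_c^Ty+4^{-h}\zeta_c$ is constant, so $M_c^Ty$ stays in an interval of length $10\cdot2^{-h}$. Summing over $h\ge0$ proves the last claim. $\square$

**Lemma 2.** *After $t$ row steps and any number of column steps, $\phi\le-t/2-6\tau$.*

*Proof.* Every active row satisfies

$$\rho_j-1-\pi_j=\sigma_j(a_j^T\zeta-b_j).\tag{6}$$

Indeed, this holds at the end of row step $j$. It is preserved by (5), and column steps and relaxations change neither side.

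During the motion of row step $t$, include $b_ty_t$ in (3), but omit the $t$-th term of the last sum. By (6),

$$\dot\phi=\sum_{j\in\mathcal I\cup\{t\}}(b_j-a_j^T\zeta)\dot y_j+\sum_{j\in\mathcal I}(\rho_j-1-\pi_j)\frac{\dot y_j}{\sigma_j}=b_t-a_t^T\zeta\le\frac{\pi_t}{\sigma_t}.$$

So the motion raises $\phi$ by at most $\pi_t$. The omitted term then equals $-1/2-\pi_t$, because $\rho_t=1$. Finally, a relaxation lowers $\phi$ by $\frac38\zeta_c^2/\omega_c>6$, where $\omega_c$ is the old weight. $\square$

**Lemma 3.** *After $t$ row steps and any number of column steps,*

$$(b-2e)^Ty\le-\frac t2-2\tau+2\psi(M).$$

*Proof.* Let $J=\{j\in\mathcal I:\sigma_j<1\}$. The quantity $(1+\pi_j)\rho_j-\rho_j^2/2$ is always at most $2$. It is zero for an inactive row, and at most $2y_j$ when $\sigma_j=1$. Thus

$$b^Ty\le\phi+2e^Ty+2|J|.\tag{7}$$

For $j\in J$, the final value $q_j$ of (4) in row step $j$ satisfies $\sigma_j^2q_j\ge1$. Using the present rows and weights, form the vectors

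$$\hat a_j=(e_j,\ \sigma_j\Omega^{1/2}a_j),\qquad j\in J,$$

where $e_j$ is the $j$-th unit vector. The squared distance from $\hat a_j$ to the span of the earlier ones is $1+\sigma_j^2q_j'$. Here $q_j'$ is the minimum (4) for row $j$, with the present data and the index set $\{i\in J:i<j\}$.

All rows in this index set were active when row step $j$ ended. Since then, columns have only been added and weights have only grown. Hence $q_j'\ge q_j$, and each squared distance is at least $2$.

Let $C$ have rows $\sigma_ja_j^T\Omega^{1/2}$, $j\in J$. The Gram determinant of the $\hat a_j$ is the product of these squared distances. By Hadamard's inequality,

$$2^{|J|}\le\det(I+CC^T)=\det(I+C^TC)\le\prod_c(1+\omega_c\|M_c\|^2)\le4^\tau2^{\psi(M)}.$$

Substitute $|J|\le2\tau+\psi(M)$ and Lemma 2 into (7). $\square$

### 2.3 Running Time of the Steps

Suppose $M$ has at most $m$ rows and $\bar n$ columns. We maintain the inverse of the positive definite matrix

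$$\Gamma=\mathrm{diag}(\sigma_j^{-2})_{j\in\mathcal I}+M_{\mathcal I}\Omega M_{\mathcal I}^T,$$

where $M_{\mathcal I}$ consists of the active rows. Then $v=-\Gamma^{-1}M_{\mathcal I}\Omega a_t$.

A column step or a relaxation changes $\Gamma$ by rank one and costs $O(m^2)$. Adding or removing an index costs $O(m^2+m\bar n)$ by the block inverse formula. The same bound covers finding the direction and length of one linear piece of the motion. A row leaves $\mathcal I$ at most once, so there are at most $2m$ pieces in all. The total number of operations is

$$O\big(m^2(m+\bar n+\tau)\big).\tag{8}$$

## 3 Cutting Planes with Implicit Coordinates and Complexity Analysis

We next build a procedure that works in *rounds*. In round $t$ it announces $z_t\in R^n$ and receives a vector $g_t$ with $\|g_t\|\le1$, which may depend on the whole history. Its aim is that no $u$ of small $\ell_1$ norm satisfies all the cuts $g_t^T(z_t-u)\ge2$.

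Let $G$ be the matrix whose rows are the $g_j^T$ received so far, and let $G_i$ be its $i$-th column. Put

$$\theta=G^Ty,\qquad E_i=\|G_i\|^2.$$

Lemma 3 will give what we want if $\|\theta\|_\infty$ stays bounded. However, computing $\theta$ in each of $m$ rounds would cost order $nm^2$. We therefore give columns of $M$ to only some coordinates, and examine the other coordinates at a frequency proportional to $E_i$.

Two kinds of auxiliary columns make this safe. The first keeps successive increments of $y$ nearly orthogonal, which bounds the quadratic variation of each $\theta_i$. The second keeps a weighted sum of the $\theta_i$ nearly fixed. Its weights follow the Prod rule of Cesa-Bianchi, Mansour and Stoltz [5], applied to each coordinate on its own schedule. Constraining a walk by such a weighted sum is a device from discrepancy minimization [10].

### 3.1 The Procedure

Let $m\ge2^{12}$ be a power of two, and let $L$ be the least power of two with $L\ge256\log_2m$. Then $L$ divides $m$. Put $\eta=L/6$, so that $\eta\ge1+\ln m$. There will be at most $m$ rounds, and hence $\sum_iE_i\le m$.

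Each column of $M$ carries a *direction* $d_c\in R^n$. In round $t$ we announce $z_t=\sum_c\zeta_cd_c$, receive $g_t$, and make a row step with entries $g_t^Td_c$. Consequently

$$b_t=g_t^Tz_t.\tag{9}$$

Every coordinate $i$ starts as *implicit*, with $W_i^+=W_i^-=1/m$ and $r_i=0$. To *promote* $i$ is to append the column $G_i/5$ with direction $e_i/5$. From then on $i$ is no longer implicit, and its column remains equal to $G_i/5$.

Rounds are grouped into *epochs* $l=1,2,\dots$. A superscript $l$ on $y$, $\theta$ or $E_i$ refers to the end of a completed epoch, and $y^0=0$, $\theta^0=0$. Epoch $l$ has four steps.

1. Set $w_i^l=W_i^+-W_i^-$ for implicit $i$, and $w_i^l=0$ otherwise. Append the column $Gw^l$ with direction $w^l$.
2. Play $L$ rounds. After each round, promote every implicit $i$ with $E_i>L^{-4}$, and terminate if $t=m$ or $\tau\ge m/4$.
3. Reset the direction of the column from step 1 to zero. Append the column $m(y^l-y^{l-1})$ with direction zero.
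4. *Refresh* each implicit $i$ with $(l-r_i)E_i\ge L^{-5}$. That is, compute and store $\theta_i^l$, and set
$$W_i^\pm\leftarrow W_i^\pm\big(1\pm\eta(\theta_i^l-\theta_i^{r_i})\big),\qquad r_i\leftarrow l.$$
If now $W_i^++W_i^->1$, promote $i$.

### 3.2 Bounding the Aggregate Cut

For a completed epoch write $\delta^l=y^l-y^{l-1}$ and $\xi^l=\theta^l-\theta^{l-1}=G^T\delta^l$. Lemma 1, applied to the row steps and to the two kinds of auxiliary columns, gives

$$\|\delta^l\|\le\sqrt2L,\qquad|(\delta^h)^T\delta^l|\le\frac{20}m\quad(h<l),\qquad|(w^l)^T\xi^l|\le20.\tag{10}$$

The absolute row sums of the Gram matrix of $\delta^1,\dots,\delta^l$ are therefore at most $3L^2$, and so is its largest eigenvalue. These vectors are supported on the first $lL$ rows. It follows that

$$\sum_{h\le l}(\xi_i^h)^2\le3L^2E_i^l\qquad\text{for all }i.\tag{11}$$

Let $S_l$ be the set of coordinates that are implicit just before step 4 of epoch $l$. For $i\in S_l$, using $W_i^\pm$ and $r_i$ at that moment, define

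$$\widehat W_i^{\pm,l}=W_i^\pm\big(1\pm\eta(\theta_i^l-\theta_i^{r_i})\big).$$

These are the weights that a refresh would produce, whether or not it takes place.

**Lemma 4.** *For $i\in S_l$ we have $0<\widehat W_i^{\pm,l}\le3/2$ and $|\theta_i^l|\le1$.*

*Proof.* Split $\{1,\dots,l\}$ into consecutive intervals $P$ that end at the earlier refreshes of $i$ and at $l$. With $D_P=\sum_{h\in P}\xi_i^h$,

$$\widehat W_i^{\pm,l}=\frac1m\prod_P(1\pm\eta D_P),\qquad\theta_i^l=\sum_PD_P.$$

Put $Q_h=\sum_{h'\le h}(\xi_i^{h'})^2$. Since $E_i^l\le L^{-4}$, inequality (11) gives $Q_l\le3L^{-2}$.

Let $P^-$ be $P$ without its last element. If $P^-$ is nonempty, then $i$ was not refreshed in the last epoch of $P^-$. So every $h\in P^-$ has $|P^-|E_i^h<L^{-5}$, and (11) gives $|P^-|Q_h\le3L^{-3}$. Also $|P^-|\le m/L$.

Separate the last term of each $D_P$ and apply Cauchy–Schwarz to the rest. Omitting terms with $Q_h=0$, we obtain

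$$\begin{aligned}\sum_PD_P^2&\le2Q_l+2\sum_{h\le l}(Q_h-Q_{h-1})\min\Big\{\frac mL,\frac3{L^3Q_h}\Big\}\\&\le\frac6{L^2}+2\int_0^{3/L^2}\min\Big\{\frac mL,\frac3{L^3x}\Big\}\,dx\\&=\frac6{L^2}+\frac{6(1+\ln m)}{L^3}\ \le\ \frac9{L^2}=\frac1{4\eta^2}.\end{aligned}$$

Thus every factor $1\pm\eta D_P$ lies in $[1/2,3/2]$. The stored weights are positive, and their sum is at most $1$ because $i$ is still implicit. This proves the first claim.

Since $\ln(1+x)\ge x-x^2$ for $|x|\le1/2$,

$$\ln\frac32\ge\ln\widehat W_i^{\pm,l}\ge-\ln m\pm\eta\theta_i^l-\frac14.$$

Hence $\eta|\theta_i^l|\le1+\ln m\le\eta$. $\square$

In particular all stored weights are positive, and $\|w^l\|_\infty\le1$ in every epoch.

**Lemma 5.** *After every round, $\|\theta\|_\infty\le104$.*

*Proof.* A coordinate that is implicit at the start of an epoch has $|\theta_i|\le1$ at that time, by Lemma 4 or by $\theta^0=0$. By Lemma 1, a row step changes $\theta_i$ by at most $\sqrt{2E_i}$, where $E_i$ includes the new row.

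The rounds of the epoch with $E_i\le L^{-4}$ contribute at most $\sqrt2/L\le1$ in total. The first round with $E_i>L^{-4}$ has $E_i\le2$ and contributes at most $2$. So $|\theta_i|\le4$ up to and including the moment of promotion. Afterwards Lemma 1 applies to the column $G_i/5$, and $\theta_i$ changes by at most $100$. $\square$

### 3.3 Running Time Analysis

**Lemma 6.** *There are at most $m^2L^4$ refreshes. The matrix $M$ has at most $5mL^4$ columns, and $\psi(M)\le m/8$.*

*Proof.* Let $E_i$ denote its final value. Each refresh of $i$ ends an interval of at least $1/(L^5E_i)$ epochs, and there are at most $m/L$ epochs. So $i$ is refreshed at most $mL^4E_i$ times, which proves the first claim. In particular, the set $U$ of coordinates that are ever refreshed has $|U|\le m^2L^4$. Every $w^l$ is supported on $U$.

Step 2 promotes at most $mL^4$ coordinates in all. To count the promotions of step 4, define for $i\in U$

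$$V_i^0=\frac2m,\qquad V_i^l=\begin{cases}\widehat W_i^{+,l}+\widehat W_i^{-,l}&\text{if }i\in S_l,\\V_i^{l-1}&\text{otherwise.}\end{cases}$$

These numbers are positive, and a coordinate promoted in step 4 keeps a value above $1$. For $i\in S_l$ we have $V_i^l-V_i^{l-1}=\eta w_i^l\xi_i^l$, whether or not $i$ was refreshed in epoch $l-1$.

If $w_i^l\ne0$ and $i\notin S_l$, then $i$ was promoted in step 2 of epoch $l$. This happens at most once for each $i$. In that case $E_i^l>L^{-4}$, so

$$|w_i^l\xi_i^l|\le\sqrt2L\sqrt{E_i^l}\le\sqrt2L^3E_i.$$

Together with the last inequality of (10), this gives, for every completed epoch $l$,

$$\sum_{i\in U}V_i^l\le\frac{2|U|}m+\eta\Big(\frac{20m}L+\sqrt2L^3m\Big)\le3mL^4.$$

So step 4 promotes at most $3mL^4$ coordinates. There are at most $2m/L$ auxiliary columns, and the second claim follows.

The promoted coordinates contribute at most

$$\sum_i\log_2(1+E_i/25)\le\frac m{25\ln2}\le\frac m{16}$$

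to $\psi(M)$. A column from step 1 has squared norm at most $m|U|\le m^7$. A column from step 3 has squared norm at most $2m^2L^2\le m^7$. The auxiliary columns therefore contribute at most $(2m/L)\cdot8\log_2m\le m/16$. $\square$

**Theorem 7.** *Let $m\ge2^{12}$ be a power of two. For any answers with $\|g_t\|\le1$, the procedure terminates within $m$ rounds and $O(nm+m^3\ln^4m)$ operations. For every $u$ with $\|u\|_1\le m/500$, some round has $g_t^T(z_t-u)<2$.*

*Proof.* At termination $t/2+2\tau\ge m/2$. By Lemmas 3 and 6, $(b-2e)^Ty\le-m/4$. If $g_j^T(z_j-u)\ge2$ in every round, then (9) and $y\ge0$ give

$$\theta^Tu=\sum_jy_jg_j^Tu\le(b-2e)^Ty\le-\frac m4.$$

Lemma 5 then forces $\|u\|_1\ge m/416$. This proves the last claim.

A row step relaxes each column at most once, so $\tau\le m/4+5mL^4$. By (8), all row and column steps cost $O(m^3L^4)$.

At any time, at most one direction is not a multiple of a unit vector. Forming $z_t$ and the new row, updating the $E_i$, and making all tests therefore cost $O(n+mL^4)$ per round.

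A refresh costs $O(m)$. At the end of epoch $l$ the vector $Gw^l$ is a column of $M$, and $w^{l+1}$ differs from $w^l$ only in coordinates refreshed or promoted in that epoch. So $Gw^{l+1}$ is obtained with $O(m)$ operations for each such coordinate. By Lemma 6 these costs total $O(m^3L^4)$, and $L=O(\ln m)$. $\square$

## 4 The Primal-Dual Algorithm and Complexity Analysis

### 4.1 Gradient Projection for Descent or a Cut

We work with $F=f+H$, where $H$ is a known continuous convex function, and write $F^*=\min_{\mathcal X}F$. For $v\in\mathcal X$, define the gradient projection step and the gradient mapping [14] by

$$T(v)=\arg\min_{x\in\mathcal X}\Big\{\nabla f(v)^Tx+\frac\gamma2\|x-v\|^2+H(x)\Big\},\qquad p(v)=\gamma(v-T(v)).$$

The optimality condition is

$$(\nabla f(v)-p(v))^T(T(v)-u)\le H(u)-H(T(v))\qquad(u\in\mathcal X).\tag{12}$$

By (2) and convexity, $f(T(v))\le f(u)+\nabla f(v)^T(T(v)-u)+\|p(v)\|^2/(2\gamma)$. Combining this with (12) gives the standard inequality

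$$F(T(v))\le F(u)+p(v)^T(v-u)-\frac{\|p(v)\|^2}{2\gamma}.\tag{13}$$

The next lemma uses two known ideas. Each gradient gives either descent or a deep cut, as in [12, 16]. Several cuts are then merged into a deeper one by the perceptron argument [15], so that Section 3 receives only a few vectors.

**Lemma 8.** *Let $\bar x\in\mathcal X$ and $\Delta,R>0$ be given. Suppose that $F(\bar x)-F^*\le\Delta$ and that a minimizer $u$ satisfies $\|u-\bar x\|_1\le R$. Put $\kappa=\gamma R^2/\Delta$, and let $m\ge2^{12}$ be a power of two. Then a point $x\in\mathcal X$ with $F(x)-F^*\le\Delta/2$ can be found in $O(m+\sqrt{\kappa/m})$ iterations. Each iteration evaluates $T$ and $F$ at most once and uses $O(n)$ other operations. The remaining work is $O(nm+m^3\ln^4m)$.*

*Proof.* Start with $x=\bar x$ and set

$$B=\Big\lceil\sqrt{\kappa/m^3}\Big\rceil,\qquad\beta=\frac{1000R}{m\sqrt B},\qquad\alpha=\min\Big\{1,\frac\Delta{2\gamma\beta^2}\Big\}.$$

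In what follows, normalizing the zero vector gives zero.

To *probe* a point $c\in\mathcal X$, put $v=(1-\alpha)x+\alpha c$ and test whether

$$F(T(v))\le F(x)-\alpha\Delta/4.$$

If the test succeeds, replace $x$ by $T(v)$ and repeat with the same $c$. If it fails, return $p(v)/\|p(v)\|$.

Run the procedure of Section 3. When it announces $z_t$, put $\hat z=\bar x+(500R/m)z_t$ and compute

$$c_1=\Pi(\hat z),\qquad c_{j+1}=\Pi(c_j-\beta\bar g_j),\quad j=1,\dots,B.$$

Here $\bar g_j$ is the result of probing $c_j$. The map $\Pi$ is the Euclidean projection onto $\mathcal X$, which costs $O(n)$ operations [4]. Answer with $g_t=d/\|d\|$, where $d=\hat z-c_{B+1}$. When the procedure terminates, return $x$.

At most $mB$ tests fail. Each successful test lowers $F(x)$ by at least $\alpha\Delta/4$, so the number of successes is at most

$$\frac4\alpha\le4+\frac{8\cdot10^6\,\kappa}{m^2B}.$$

The choice of $B$ and Theorem 7 give the stated costs.

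Suppose that the returned point has $F(x)-F^*>\Delta/2$. Then so does every earlier $x$. At a failed test, apply (13) with the comparison point $(1-\alpha)x+\alpha u$. Writing $p=p(v)$,

$$F(x)-\frac{\alpha\Delta}4<F(T(v))\le F(x)-\frac{\alpha\Delta}2+\alpha p^T(c-u)-\frac{\|p\|^2}{2\gamma}.$$

Therefore $p\ne0$ and

$$p^T(c-u)>\frac\Delta4+\frac{\|p\|^2}{2\alpha\gamma}\ge\|p\|\sqrt{\frac\Delta{2\alpha\gamma}}\ge\beta\|p\|.$$

Every probe thus returns a unit vector with $\bar g_j^T(c_j-u)\ge\beta$. Projection does not increase the distance to $u$, so

$$\|c_{B+1}-u\|^2\le\|\hat z-u\|^2-B\beta^2.$$

Substituting $c_{B+1}=\hat z-d$ gives $2d^T(\hat z-u)\ge\|d\|^2+B\beta^2$. Hence $d\ne0$ and $g_t^T(\hat z-u)\ge\sqrt B\beta=1000R/m$.

The vector $u'=m(u-\bar x)/(500R)$ then has $\|u'\|_1\le m/500$ and satisfies $g_t^T(z_t-u')\ge2$ in every round. This contradicts Theorem 7. $\square$

### 4.2 Initial Point, Dual Solution and Running Time

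Let $K\ge2$ and $k\ge2$. We call one application of Lemma 8 a *stage*. The algorithm has two phases of stages.

In the first phase $H=0$. Start at $T(e/n)$. Every $u\in\mathcal X$ has $\|e/n-u\|\le1$, so by (13) the initial error is at most $\gamma/2$. Run stages with $R=2$ and $\Delta=\gamma/2,\gamma/4,\dots$ as long as $\Delta>\epsilon$. This produces a point $x^0$ with objective error at most $\epsilon$.

A small objective error does not give an equally small duality gap. The second phase closes the gap by adding penalties centered at successive iterates, as in the Borwein–Preiss principle [3] and recursive regularization [1]. We use $\ell_1$ penalties. Put

$$F_0=f,\qquad F_{j+1}(x)=F_j(x)+\nu_j\|x-x^j\|_1,\qquad\nu_j=\frac\epsilon{32}\Big(\frac34\Big)^j,\qquad\Delta_j=\frac\epsilon{2^j}.$$

Suppose $F_j(x^j)-F_j^*\le\Delta_j$, as is true for $j=0$. Since $F_{j+1}\ge F_j$ with equality at $x^j$, we have $F_{j+1}(x^j)-F_{j+1}^*\le\Delta_j$. Moreover, any minimizer $u$ of $F_{j+1}$ satisfies

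$$\nu_j\|u-x^j\|_1\le F_j(x^j)-F_j(u)\le\Delta_j.$$

Stage $j$ of this phase applies Lemma 8 to $F_{j+1}$, with $\bar x=x^j$, $\Delta=\Delta_j$ and $R=\Delta_j/\nu_j$. It returns $x^{j+1}$ with error at most $\Delta_{j+1}$, and it has $\kappa=1024K(8/9)^j$.

After $\bar\jmath=\lceil\log_2(64K)\rceil$ stages, let $F=F_{\bar\jmath}$, $v=x^{\bar\jmath}$ and $\hat x=T(v)$. Inequality (13) with $u=v$ gives

$$\|p(v)\|^2\le2\gamma\Delta_{\bar\jmath}\le\epsilon^2/32.$$

By (2), $\|\nabla f(\hat x)-\nabla f(v)\|\le\|p(v)\|$. The simplex has Euclidean diameter at most $\sqrt2$ and $\ell_1$ diameter at most $2$. So (12) gives, for all $u\in\mathcal X$,

$$\nabla f(\hat x)^T(\hat x-u)\le2\sqrt2\,\|p(v)\|+2\sum_j\nu_j\le\frac{3\epsilon}4.$$

Return $\hat x$ and $\lambda=\min_i\nabla_if(\hat x)-\epsilon/4$. Then $s=\nabla f(\hat x)-\lambda e>0$. Taking for $u$ a vertex that minimizes $\nabla f(\hat x)^Tu$ shows that $\hat x^Ts\le\epsilon$.

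We now count the work. Number the stages of the first phase backward from $j=0$, so that they have $\kappa\le4K2^{-j}$. Each phase has $O(\ln K)$ stages. With $\varrho=0.97$, stage $j$ of either phase has $\kappa\le1024K\varrho^{3j}$.

In stage $j$ take for $m$ the least power of two $m_j\ge\max\{2^{12},k\varrho^j\}$. With $N=k+\sqrt{K/k}$, the stage uses $O(1+\varrho^jN)$ iterations.

In stage $j$, both $H$ and $T$ can be evaluated in $O(n(j+1))$ operations. For $H$ this is clear. For $T$, introduce a multiplier for $e^Tx=1$. Each coordinate of the minimizer is a continuous, nondecreasing, piecewise linear function of this multiplier, with $O(j+1)$ breakpoints. These can be listed in $O(j+1)$ operations if the penalty centers are kept sorted in each coordinate. A median search over all breakpoints, as in [4], then finds the multiplier in time linear in their number.

Since $N\ge K^{1/3}$, the sums over all stages satisfy

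$$\sum_j(j+1)(1+\varrho^jN)=O(\ln^2K+N)=O(N),\qquad\sum_jm_j^3\ln^4m_j=O(k^3\ln^4k+\ln K).$$

We have proved the main result.

**Theorem 9.** *Let $f$ be convex and satisfy (2) with known $\gamma$. Let $K=\gamma/\epsilon\ge2$, $k\ge2$ and $N=k+\sqrt{K/k}$. The deterministic algorithm above returns $x\in\mathcal X$ and $\lambda$ such that*

$$s=\nabla f(x)-\lambda e>0\qquad\text{and}\qquad x^Ts\le\epsilon.$$

*It uses $O(N)$ iterations and $O(nN+k^3\ln^4k)$ exact real operations.*

For the average gap used in [18], replace $\epsilon$ by $n\epsilon$. Three choices of $k$ are of interest.

**Corollary 10.** *Let $f$ be as in Theorem 9.*

*(a) For $K\ge2$, an $\epsilon$-pair can be found in $O(K^{1/3})$ iterations and $O(nK^{1/3}+K\ln^4K)$ operations.*

*(b) For any $N\ge2$, with $O(N)$ iterations and $O(nN)$ operations one can find a pair whose gap is at most*

$$\frac\gamma{N^3}+\frac{\gamma\ln^{4/3}N}{n^{1/3}N^{7/3}}.$$

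*(c) If $K\ge2$ and evaluating $f$ and $\nabla f$ costs $O(Z)$ operations, where $Z\ge n$, then an $\epsilon$-pair can be found at total cost*

$$O\big(ZK^{1/3}+Z^{6/7}K^{3/7}\ln^{4/7}K\big).$$

*Proof.* For (a), take $k=\max\{2,K^{1/3}\}$.

For (b), take $k=\max\{2,\min\{N,(nN/\ln^4N)^{1/3}\}\}$ and $\epsilon=\gamma/(kN^2)$. Then $k+\sqrt{K/k}\le2N$ and $k^3\ln^4k=O(nN)$.

For (c), put $k_1=(Z^2K/\ln^8K)^{1/7}$ and take $k=\max\{2,\min\{K^{1/3},k_1\}\}$. Both $Z\sqrt{K/k_1}$ and $k_1^3\ln^4K$ equal $Z^{6/7}K^{3/7}\ln^{4/7}K$. $\square$

The choice of $k$ in (c), with $Z=n$, gives the last row of the table in Section 1.

### 4.3 The $\ell_1$ Ball and Limits of the Bounds

The map $(x',x'')\mapsto R(x'-x'')$ takes the simplex in dimension $2d$ onto the $\ell_1$ ball of radius $R$ in dimension $d$. Composition with it turns a Lipschitz constant $\gamma$ into $2\gamma R^2$. Our bounds therefore hold for objective error $\epsilon$ on that ball, with $K=2\gamma R^2/\epsilon$.

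The same map transfers lower bounds. By [11, Theorem 1], which uses the construction of [7], a deterministic method making $N$ first-order queries has worst-case error at least $\gamma/(16(N+1)^3)$ for convex functions with $\gamma$-Lipschitz gradient on the unit $\ell_1$ ball in dimension $d\ge N+1$. So the iteration count in Corollary 10(a) is optimal up to a constant, once $n$ exceeds a sufficiently large multiple of $K^{1/3}$. If also $n\ge K^{2/3}\ln^4K$, its operation count is within a constant of the cost of reading that many gradients.

We do not prove that the term $k^3$ is necessary. Lowering its exponent would, however, also speed up Euclidean problems. Take a convex function in dimension $d$ with $1$-Lipschitz gradient and a minimizer in the Euclidean unit ball, and let $\epsilon=d^{-4}$. Accelerated gradient and cutting planes both give $\tilde O(d^3)$ operations. The map above with $R=\sqrt d$ gives $K=2d^5$. A bound $O(nN+k^{3-c})$ with $c>0$, used with $k$ a power of $d$ slightly above the first, would beat both methods by a power of $d$.

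## 5 Complexity for Linear Programming

As in [18], consider the homogeneous feasibility problem

$$Ax=0,\qquad e^Tx=1,\qquad x\ge0.\tag{14}$$

Assume that $A$ has no zero rows and has spectral norm at most $1$. Let $Z$ be $n$ plus the number of nonzero entries of $A$.

The function $f(x)=\frac12\|Ax\|^2$ satisfies (2) with $\gamma=1$, and its value and gradient cost $O(Z)$ operations. An $\epsilon^2$-pair satisfies

$$A^TAx\ge\lambda e,\qquad\|Ax\|^2-\lambda\le\epsilon^2.$$

If $\|Ax\|>\epsilon$, then $\lambda>0$. The vector $y=Ax$ then has $A^Ty>0$, which proves that (14) is infeasible. Corollary 10(c) now gives the following.

**Corollary 11.** *For such a matrix $A$ and $0<\epsilon\le1/2$, a deterministic algorithm finds either $x\in\mathcal X$ with $\|Ax\|\le\epsilon$, or $y$ with $A^Ty>0$, in a total of*

$$O\Big(Z\epsilon^{-2/3}+(Z/\epsilon)^{6/7}\ln^{4/7}(1/\epsilon)\Big)$$

*exact real operations.*

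The accelerated gradient bound for reaching this residual on a feasible instance is $O(Z/\epsilon)$. A count of $\tilde O(\epsilon^{-2/3})$ matrix-vector products was known from [9], under the weaker assumption that the columns of $A$ have norm at most one. Corollary 11 bounds the remaining arithmetic as well.

Finally, when $A$ has full row rank, Ye [18] removes the dependence on scaling by using the projection $P_A=A^T(AA^T)^{-1}A$ in place of $A$. Corollary 10(a) applies to this formulation. After one factorization of $AA^T$, it finds $x\in\mathcal X$ with either $\|P_Ax\|\le\epsilon$ or $P_Ax>0$, and the latter proves that (14) is infeasible. It uses $O(\epsilon^{-2/3})$ products with $P_A$ and $O(n\epsilon^{-2/3}+\epsilon^{-2}\ln^4(1/\epsilon))$ other operations.
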